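# Private Variable-Length Coding without Access to the Private Data: The Zero-Leakage Key Rate Is Maximally Non-Additive

Claude

*Autonomous unpublished manuscript*

**Abstract**—An encoder must convey useful data $Y$ without error over a public channel, using a uniform secret key, while limiting what the codeword reveals about correlated private data $X$. We ask how much key this takes for i.i.d. sources on finite alphabets when the encoder may randomize but does not observe $X$. For any fixed positive leakage the key rate is $I(X;Y)$, which adds over independent sources.

At zero leakage, additivity fails by the largest possible factor. For all $t\ge1$ and $N\ge2$ there are $t$ independent sources that each need more than $\log N-2$ key bits per symbol, although $\log(N+1)+t$ bits protect all of them together. The proof uses a new achievability bound and a family of converses given by Rényi informations of signed channels.

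We also show that the zero-leakage key rate is below the logarithm of the rank of the leakage matrix exactly when its distinct columns are linearly dependent. The customary key size $|\mathcal X|$ per symbol is therefore suboptimal for almost every source with $2\le|\mathcal X|<|\mathcal Y|$. We compute the rate for two families of sources, bound it for random sources, and find the exact worst-case leakage of a one-shot code for each $P_X$ and key size. A formula for the rate of a general source remains open.

## I. Introduction

Let the random variable (RV) $Y$ be data that a user must receive without loss, and let $X$ be a correlated private RV. The encoder and the user share a secret key $W$ of size $M$. An adversary reads the codeword $C$, and the leakage is $I(X;C)$. Before the length of $C$ can be minimized, one must know for which $M$ a code exists. We study this question for an encoder that observes only $Y$ and $W$.

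Shannon [2] settled the perfectly secret case $X=Y$. Secrecy by design [3], [4] protects a specified attribute instead; when $X$ is a function of $Y$, a key of size $|\mathcal X|$ is necessary and sufficient. Further zero-leakage codes, with keys of size $|\mathcal X|$ or $|\mathcal Y|$, appear in [5]. In [6], the releases of $Y$ that are independent of a hidden $X$ are described by a polytope, which we also use.

The closest work is [1], where non-zero leakage is shown to permit keys smaller than $|\mathcal X|$. The encoder in [1] is defined as a map of $(Y,W)$. Its constructions, however, encrypt $X$ and apply a functional representation lemma, so they need access to $X$ unless $X$ is a function of $Y$. With such access, the zero-leakage key rate follows from results on exact channel simulation [7] and equals the maximal leakage [8], which is additive. To our knowledge, the rate without access has not been studied beyond the cases above.

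Our main result, Theorem 3, is that the key needed for one source can protect arbitrarily many independent sources at almost no relative extra cost. Hence no additive quantity approximates the zero-leakage key rate within a constant factor. The effect persists for exponentially small non-zero leakage with a large enough exponent. It follows from the general bounds in Theorems 1 and 2. Theorem 4 characterizes the sources for which the rank bound is optimal. Theorems 5 and 6 treat an exactly solvable family and random sources. Theorem 7 replaces the leakage thresholds of [1] by the best threshold that depends only on $P_X$ and $M$. We do not optimize the codeword length, except in Theorem 5.

Several ideas have precedents. The converse evaluates Sibson's information [9] on signed channels. Theorem 5 parallels the solution of the pentagon by Shannon [10] and Lovász [11]. Obtaining non-additivity from incomparable multiplicative bounds follows the pattern of Haemers [12]. Theorem 4 is a nonnegative relative of the strict submultiplicativity of tensor rank [13]. For $X=Y$, the water-filling solution in Theorem 7 is due to Khouzani and Malacaria [14].

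## II. System Model and Problem Formulation

A source $P=P_{XY}$ is a distribution on finite alphabets with positive marginals $P_X$ and $p=P_Y$. The leakage matrix $A=P_{X|Y}$ has columns $P_{X|Y=y}$ and rank $r$. We write $P^n$ for $n$ i.i.d. copies, $P_1\times P_2$ for a pair of independent sources, and $|q|$ for the support size of a vector $q$. Logarithms are binary.

The key $W$ is uniform on $\mathbb Z_M$ and independent of $(X,Y)$. The encoder maps $Y$, $W$ and independent private randomness to a word $C$ of a binary prefix-free code, so $X-Y-C$ is a Markov chain. All codes are lossless: there is a decoder $\mathcal D$ with
$$\mathbb P(\mathcal D(C,W)=Y)=1 .$$
Let $M^*(P,\epsilon)$ be the least key size of a code with $I(X;C)\le\epsilon$. This is the least $M$ for which the optimal length $\mathbb L^b(P,M,\epsilon)$ of [1], with randomized encoders, is finite.

Codes can be used side by side with independent keys, so $M^*(P^n,0)$ is submultiplicative. The *zero-leakage key rate* is
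$$R_0(P)=\lim_{n\to\infty}\frac1n\log M^*(P^n,0)=\inf_n\frac1n\log M^*(P^n,0).\tag{1}$$

**Remark 1.** If the encoder also sees $X$, a zero-leakage code is equivalent to an exact simulation of $P_{Y|X}$ with shared randomness and $M$ messages. In one direction, $C$ is the shared randomness and $W$ is the message. In the other, the encoder samples the shared randomness and the message given $(X,Y)$, publishes the former and encrypts the latter. By [7], the key rate is then $\log\sum_y\max_xP_{Y|X}(y|x)$. We use this only for comparison.

**Remark 2.** Passing $X$ through a channel with an invertible matrix does not change which codes have zero leakage. Every source therefore has a version with full support, arbitrarily small $I(X;Y)$, and the same $R_0$.

## III. Main Results

We first describe codes by their posteriors.

**Lemma 1.** *Let $\mathcal S$ be a set of distributions on $\mathcal X$. A code with key size $M$ and all posteriors $P_{X|C=c}$ in $\mathcal S$ exists if and only if $p$ is a convex combination of distributions $q$ with $|q|\le M$ and $Aq\in\mathcal S$. The code can then be given the fixed length $\lceil\log(M|\mathcal Y|)\rceil$.*

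*Proof.* Given a code, put $q_c=P_{Y|C=c}$. These distributions average to $p$ and satisfy $Aq_c=P_{X|C=c}$. Each is supported in $\{\mathcal D(c,w):w\in\mathbb Z_M\}$.

Conversely, write $p=\sum_u\mu_uq_u$. By Carathéodory's theorem, $|\mathcal Y|$ terms suffice. On observing $y$, the encoder draws $U=u$ with probability $\mu_uq_u(y)/p(y)$. It sends $(U,K+W)$, where $K\in\mathbb Z_M$ indexes $y$ in the support of $q_U$. The decoder recovers $K$ and hence $Y$. Since $K+W$ is independent of $(X,Y,U)$, the posterior of $X$ is $Aq_U$. ∎

The next lemma is the benchmark for non-zero leakage. It is a standard soft-covering argument, see [15].

**Lemma 2.** *For every fixed $\epsilon>0$, $\frac1n\log M^*(P^n,\epsilon)\to I(X;Y)$.*

*Proof.* See Appendix A. ∎

Call $q\ge0$ *neutral* if $Aq=P_X$; such a $q$ automatically sums to one. A *neutral decomposition* is a random neutral vector $Q$ with finitely many values and $\mathbb EQ=p$. The neutral vectors form the polytope of [6]. At a vertex, the columns of $A$ in the support are linearly independent, so $M^*(P,0)\le r$.

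A code must pay for the largest support in its decomposition. The first theorem shows that over long blocks only the average support matters, although the key has a fixed size. Define
$$\bar M(P)=\inf\{\mathbb E|Q|:\ Q\text{ is a neutral decomposition}\}.$$

**Theorem 1.** *For every source,*
$$R_0(P)=\inf_n\frac1n\log\bar M(P^n)\le\log\bar M(P)\le\log r.\tag{2}$$

*Proof.* See Appendix A. ∎

For the converse, consider the affine hull of the rows of the channel,
$$\mathcal A=\Big\{\sum_xh(x)P_{Y|X=x}:\ h\in\mathbb R^{\mathcal X},\ \sum_xh(x)=1\Big\}.$$
Its elements may have negative entries. A *test ensemble* is a random element $\nu$ of $\mathcal A$ with finitely many values. Put
$$I_s(\nu)=\frac{s}{s-1}\log\sum_y\big(\mathbb E|\nu(y)|^s\big)^{1/s},\qquad 0<s<1,\tag{3}$$
$$I_0(\nu)=\lim_{s\downarrow0}I_s(\nu)=-\log\max_y\mathbb P(\nu(y)\ne0).$$
If all values of $\nu$ are nonnegative vectors, also put $I_\infty(\nu)=\log\sum_y\max\nu(y)$, where the maximum is over these values.

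**Theorem 2.** *Let $\nu$ be a test ensemble. Suppose that $0\le s<1$, or that $s=\infty$ and $\nu$ is nonnegative. Then*
$$R_0(P)\ge I_s(\nu).\tag{4}$$
*If $s\neq0$, there is also a finite $\eta_0$, depending on $P$ and $\nu$, such that for all $\eta>\eta_0$,*
$$\liminf_{n\to\infty}\frac1n\log M^*(P^n,2^{-n\eta})\ge I_s(\nu).\tag{5}$$

*Proof.* See Appendix A. ∎

**Example 1.** Let $Z$ be the output of an invertible $N\times N$ channel with input $X$. Let $Y$ be $Z$, erased independently with probability $e\in(0,1)$. The erasure indicator is independent of $X$, and conditioning on it gives $\bar M\le e+(1-e)N$. For every $z$, the set $\mathcal A$ contains the distribution with mass $1-e$ at $z$ and mass $e$ at the erasure. Thus (2) meets (4) with $s=\infty$, and
$$R_0=\log\big(e+(1-e)N\big).$$

***One key for many sources:*** For independent sources,
$$\max_iR_0(P_i)\le R_0(P_1\times\dots\times P_t)\le\sum_iR_0(P_i).\tag{6}$$
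The left inequality holds because an encoder for one source can generate the other sources itself. Joint coding can therefore save at most a factor $t$. We show that this factor is approached.

**Theorem 3.** *For all $t\ge1$ and $N\ge2$ there are sources $P_1,\dots,P_t$, each with $|\mathcal X|=N$ and $|\mathcal Y|=N+2$, such that*
$$R_0(P_i)>\log N-2\quad\text{for every }i,\tag{7}$$
$$R_0(P_1\times\dots\times P_t)\le\log(N+1)+t.\tag{8}$$
*Both bounds also hold for leakage $2^{-n\eta}$, for all sufficiently large $\eta$.*

*Proof.* In $P_i$, let $X_i$ be uniform on $\{1,\dots,N\}$. Given $X_i=x$, let
$$Y_i=\begin{cases}x&\text{with probability }\delta_{i,x},\\ \circ&\text{with probability }\beta_i,\\ *&\text{with probability }1-\beta_i-\delta_{i,x}.\end{cases}$$
Coordinate $i$ is *revealed* if $Y_i\notin\{\circ,*\}$.

*Step 1: choice of parameters.* Put $\delta=1/(t(N+2)^t)\le1/4$. We treat $i=t,t-1,\dots,1$ in this order. Let $B_i=\prod_{j>i}\beta_j$, with $B_t=1$, and choose distinct numbers
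$$\delta_{i,1},\dots,\delta_{i,N}\in[\delta,\delta(1+B_i)].$$

To choose $\beta_i$, treat it as a variable $\beta\in[0,1/2)$. For $x\ne x'$ define
$$\lambda=\frac{1-\beta-\delta_{i,x'}}{\delta_{i,x}-\delta_{i,x'}},\qquad \nu^\beta_{xx'}=\lambda P_{Y_i|X_i=x}+(1-\lambda)P_{Y_i|X_i=x'} .$$
This vector vanishes outside $\{x,x',\circ\}$, equals $\beta$ at $\circ$, and is continuous in $\beta$. Let $\nu^\beta$ be the ensemble obtained from a uniformly random pair.

At $\beta=0$, each entry is non-zero with probability at most $2/N$, so $I_0(\nu^0)\ge\log N-1$. Fix $s\in(0,1)$ with $I_s(\nu^0)>\log N-2$. For this $s$, the expression (3) is continuous in $\beta$. Hence we can choose $\beta_i\in(0,1/2)$ with $I_s(\nu^{\beta_i})>\log N-2$. Theorem 2 gives (7) and its version for small leakage.

*Step 2: a flag independent of the private data.* From $(Y_1,\dots,Y_t)$ generate a bit $F$ as follows.

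- If no coordinate is revealed, set $F=1$.
- If the first revealed coordinate is $i$, with $Y_i=x$, and $Y_j=\circ$ for all $j>i$, set $F=1$ with probability
$$\zeta_{i,x}=\frac{(1-\delta)^{t-i}}{B_i}\Big(1-\frac{\delta}{\delta_{i,x}}\Big).$$
- In all other cases, set $F=0$.

The range of $\delta_{i,x}$ ensures $0\le\zeta_{i,x}\le1$.

Fix $(x_1,\dots,x_t)$. Let $g_i$ be the probability that $F=1$, given these private values and given that no coordinate before $i$ is revealed. Then $g_{t+1}=1$ and
$$g_i=(1-\delta_{i,x_i})g_{i+1}+\delta_{i,x_i}B_i\zeta_{i,x_i}.$$
If $g_{i+1}=(1-\delta)^{t-i}$, this gives
$$g_i=(1-\delta)^{t-i}\big[(1-\delta_{i,x_i})+(\delta_{i,x_i}-\delta)\big]=(1-\delta)^{t-i+1}.$$
By induction $g_1=(1-\delta)^t$ for all private values. So $F$ is independent of $(X_1,\dots,X_t)$, and $\mathbb P(F=0)\le t\delta$.

*Step 3: counting.* The two posteriors of $(Y_1,\dots,Y_t)$ given $F$ form a neutral decomposition. Given $F=1$, the support has at most $2^t+N\sum_{i=1}^t2^{i-1}$ elements. Given $F=0$, it has at most $(N+2)^t$. Hence
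$$\bar M(P_1\times\dots\times P_t)\le2^t+N(2^t-1)+t\delta(N+2)^t\le2^t(N+1).$$
Theorem 1 gives (8), and allowing leakage cannot increase the key size. ∎

**Remark 3.** As $N\to\infty$, the ratio $\sum_iR_0(P_i)/R_0(P_1\times\dots\times P_t)$ tends to $t$. In particular, no functional $\Phi$ that is additive over independent sources satisfies $R_0/c-c\le\Phi\le cR_0+c$ for all sources with a constant $c>0$: take $t>c^2$ and let $N$ grow.

***When the rank bound is optimal:*** The sources of Theorem 3 are specially built. A strict saving over the bound $\log r$, on the other hand, occurs whenever linear independence does not forbid it.

**Theorem 4.** *If the distinct columns of $A$ are linearly independent, then $M^*(P^n,0)=r^n$ for every $n$. Otherwise, $R_0(P)<\log r$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Let $2\le k<m$. For Lebesgue-almost every source with $|\mathcal X|=k$ and $|\mathcal Y|=m$, we have $M^*(P,0)=k$ and*
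$$\log\frac{m}{m-k+1}\le R_0(P)<\log k.\tag{9}$$

*Proof.* Outside the zero set of a non-zero polynomial, the columns of $A$ are distinct, and any $k-1$ of them are linearly independent together with $P_X$. Then $r=k$ and every neutral vector has support at least $k$. This gives $M^*(P,0)=k$, and Theorem 4 gives the strict upper bound.

For any $k-1$ columns there is a vector $g$ orthogonal to them with $\langle g,P_X\rangle=1$. The vector $\nu(y)=\sum_xg(x)P_{XY}(x,y)$ lies in $\mathcal A$ and vanishes at the corresponding letters. Choose these letters uniformly and apply (4) with $s=0$. ∎

**Remark 4.** By (9), $R_0\ge\log(3/2)$ for almost every source with $k=2$ and $m=3$. Example 1 with $N=2$ and $e>1/2$ has a smaller rate. Thus $R_0$ is discontinuous, even at sources with full support.

***An exactly solvable family:*** Let $\ell\equiv1\pmod4$ be prime, let $S$ be the set of non-zero squares modulo $\ell$, and let $\omega=e^{2\pi i/\ell}$. Let $Y$ be uniform on $\mathbb Z_\ell$ and let $X=Y+Z$, where $Z$ is independent of $Y$ and
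$$\mathbb E\,\omega^{aZ}\ne0\iff a\in S\cup\{0\}.$$
One such noise law is $P_Z(z)=\ell^{-1}\big(1+\ell^{-1}\sum_{a\in S}\omega^{az}\big)$.

**Theorem 5.** *For these sources, $M^*(P,0)=(\ell+1)/2$, while $M^*(P^n,0)=\ell^{n/2}$ for every even $n$. Hence $R_0(P)=\frac12\log\ell$. For even $n$, the least key size is attained by a deterministic encoder of length $\lceil H(Y^n)\rceil$.*

*Proof.* A distribution $q$ is neutral exactly when its Fourier transform $\hat q$ vanishes on $S$. Then $|\hat q|\le(\ell+1)/2$. Every non-zero function on $\mathbb Z_\ell$ satisfies $|q|+|\hat q|\ge\ell+1$ [16]. So $|q|\ge(\ell+1)/2=r$, which proves the first claim.

For two symbols, fix a non-square $g$ and use the key $W\in\mathbb Z_\ell$ twice:
$$C=(Y_1+W,\ Y_2+gW).$$
Given $C=c$, the key is still uniform. Therefore
$$\mathbb E[\omega^{aX_1+bX_2}\mid C=c]=\mathbb E\omega^{aZ}\;\mathbb E\omega^{bZ}\;\omega^{ac_1+bc_2}\,\mathbf 1\{a+gb=0\}.$$
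Since $-g$ is a non-square, this vanishes unless $a=b=0$. So $(X_1,X_2)$ is uniform given $C$, and the leakage is zero. Using this code $n/2$ times gives key size $\ell^{n/2}$ and $\ell^n$ codewords.

For the converse, put
$$\nu_0(y)=\frac1\ell\Big(1+\frac{2}{\sqrt\ell+1}\sum_{a\in S}\omega^{ay}\Big).$$
The rows of $P_{Y|X}$ span the real functions with Fourier support in $S\cup\{0\}$. Hence $\nu_0$ and its translates lie in $\mathcal A$. By the quadratic Gauss sum, $\sum_{a\in S}\omega^{ay}=(-1\pm\sqrt\ell)/2$ for $y\ne0$, so $\nu_0\ge0$. Also $\nu_0(0)=\ell^{-1/2}$. A uniformly random translate thus has $I_\infty\ge\frac12\log\ell$. Now (4) and (1) give $M^*(P^n,0)\ge\ell^{n/2}$. ∎

For $\ell=5$, one symbol needs 3 key values and two symbols need only 5.

***Random sources:*** The next theorem shows that a large gap between zero and fixed positive leakage is typical.

**Theorem 6.** *Draw $P_{XY}$ uniformly from the simplex of distributions with $|\mathcal X|=k$ and $|\mathcal Y|=m$. Let $k\to\infty$ with $m\ge k$ and $\ln m=o(k)$. With probability tending to one, $I(X;Y)<0.62$ and*
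$$\frac12\log\frac{k}{\ln m}-6\le R_0(P)\le\log k.\tag{10}$$

*Proof.* See Appendix A. ∎

**Remark 5.** By Lemma 2, any fixed positive leakage lowers the key rate of such a source to less than $0.62$ bits. When $m$ is polynomial in $k$, (10) determines $R_0$ within a factor $2+o(1)$. We have not closed this gap.

***The leakage threshold for a smaller key:*** In [1, Theorems 3 and 5], a key smaller than $|\mathcal X|$ suffices once $\epsilon$ exceeds a threshold depending on $P_X$. The best such threshold can be attained without access to $X$. For $1\le M<|\mathcal X|$, define $\tau>0$ and $\epsilon_M$ by
$$\sum_x\min\{1,P_X(x)/\tau\}=M,\qquad \epsilon_M=\sum_{x:P_X(x)\le\tau}P_X(x)\log\frac{\tau}{P_X(x)}.$$

**Theorem 7.** *Every source with marginal $P_X$ has a code with key size $M$, length $\lceil\log(M|\mathcal Y|)\rceil$ and $I(X;C)\le\epsilon_M$. If $X$ is a function of $Y$, every code with key size $M$ has $I(X;C)\ge\epsilon_M$.*

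*Proof.* See Appendix A. ∎

## Appendix A

***Proof of Lemma 2:*** Losslessness gives $nI(X;Y)\le I(X^n;C,W)\le\epsilon+\log M$.

For achievability, send a list of $M$ sequences with $Y^n$ in position $W$ and independent samples from $p^{\otimes n}$ elsewhere. Let $\rho_n(x^n,y^n)=\prod_iP_{Y|X}(y_i|x_i)/p(y_i)$. The ratio $P_{C|X^n}/P_C$ is the average of $\rho_n$ over the list. Apply Jensen's inequality to the independent samples, and then use $\ln(1+u)\le u^s/s$ for $0<s\le1$:
$$I(X^n;C)\le\mathbb E\log\Big(1+\frac{\rho_n(X^n,Y^n)}M\Big)\le\frac{(\mathbb E\rho_1(X,Y)^s)^n}{sM^s\ln2}.$$
As $s\downarrow0$, $s^{-1}\log\mathbb E\rho_1(X,Y)^s\to I(X;Y)$. So for $M=\lceil2^{nR}\rceil$ with $R>I(X;Y)$, a small enough $s$ makes the bound tend to zero. ∎

***Proof of Theorem 1:*** Fix a neutral decomposition $p=\sum_u\mu_uq_u$. Put $a=\sum_u\mu_u|q_u|\ge1$ and $b=\sum_u|q_u|$. We build neutral decompositions $Q_i$ of $P^i$ recursively, starting with the point mass on the empty word.

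Given $Q_i$, list its support as $z_1,\dots,z_L$. Divide $[0,1)$ into intervals of lengths $\mu_u$ and draw a fresh uniform $\xi\in[0,1)$. Let $U_j$ index the interval containing $\xi+j/L$ modulo 1. Each $U_j$ has law $\mu$, and each index $u$ occurs at most $\mu_uL+1$ times. Define
$$Q_{i+1}(z_j,y)=Q_i(z_j)\,q_{U_j}(y).$$
This random vector has finitely many values, and $\mathbb E[Q_{i+1}\mid Q_i]=Q_i\otimes p$. Since every $q_u$ is neutral,
$$A^{\otimes(i+1)}Q_{i+1}=(A^{\otimes i}Q_i)\otimes P_X=P_X^{\otimes(i+1)}.$$
Moreover, $|Q_{i+1}|\le a|Q_i|+b$ for every outcome. Hence $|Q_n|\le(1+bn)a^n$, and Lemma 1 gives $R_0(P)\le\log a$.

Applying this bound to $P^n$ yields
$$nR_0(P)\le\log\bar M(P^n)\le\log M^*(P^n,0).$$
Together with (1) and $M^*(P,0)\le r$, this proves (2). ∎

***Proof of Theorem 2:*** It suffices to prove (5). This implies (4) for $s\ne0$, and the case $s=0$ follows by a limit.

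For each value of $\nu$, fix coefficients $h$ as in the definition of $\mathcal A$. Put $g=h/P_X$ and $f=\nu/p$, entrywise. Then $f=A^{\mathsf T}g$ and $\langle g,P_X\rangle=1$. Let $\Gamma$ be the largest of the finitely many norms $\|g\|_\infty$, and set $\eta_0=2\log\Gamma$.

Consider a code for $P^n$ with key size $M$ and leakage at most $2^{-n\eta}$, where $\eta>\eta_0$. Let $Q=P_{Y^n|C}$ be the random posterior, so that $|Q|\le M$ and $\mathbb EQ=p^{\otimes n}$. Put
$$\Delta=\Gamma^n\,\|A^{\otimes n}Q-P_X^{\otimes n}\|_1 .$$
Pinsker's and Jensen's inequalities give $\mathbb E\Delta\le\Gamma^n\sqrt{2\cdot2^{-n\eta}}\le1/4$ for large $n$. For all values $f_1,\dots,f_n$ of $f$,
$$\Big|\sum_{y^n}Q(y^n)\prod_if_i(y_i)-1\Big|=\big|\langle g_1\otimes\dots\otimes g_n,\ A^{\otimes n}Q-P_X^{\otimes n}\rangle\big|\le\Delta.\tag{11}$$

*Case $0<s<1$.* Fix a codeword with $\Delta\le1/2$. Such codewords have total probability at least $1/2$. By (11) and the subadditivity of $u\mapsto u^s$,
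$$2^{-s}\le\sum_{y^n}Q(y^n)^s\prod_i|f_i(y_i)|^s .$$
Average over independent copies $f_1,\dots,f_n$ of $f$, and write $\phi(y)=(\mathbb E|f(y)|^s)^{1/s}$. The sum has at most $M$ non-zero terms, so Hölder's inequality gives
$$2^{-s}\le\sum_{y^n}\Big(Q(y^n)\prod_i\phi(y_i)\Big)^s\le M^{1-s}\Big(\sum_{y^n}Q(y^n)\prod_i\phi(y_i)\Big)^s .$$
Take the power $1/s$ and average over all codewords. The remaining codewords contribute nonnegative terms, so
$$\Big(\sum_yp(y)\phi(y)\Big)^n\ge\tfrac14M^{-(1-s)/s}.$$
Since $p(y)\phi(y)=(\mathbb E|\nu(y)|^s)^{1/s}$, this says $\log M\ge nI_s(\nu)-2s/(1-s)$.

*Case $s=\infty$.* Let $\phi(y)$ be the largest value of $f(y)$. Given $y^n$, choose $f_i$ with $f_i(y_i)=\phi(y_i)$. All terms of the sum in (11) are nonnegative, so $Q(y^n)\prod_i\phi(y_i)\le1+\Delta$. Sum over the support of $Q$ and take expectations. This gives $2^{nI_\infty(\nu)}\le5M/4$. ∎

***Proof of Theorem 4:*** Suppose the distinct columns are independent. There are $r$ of them, and their $r^n$ tensor products are independent. The unique expansion of $P_X^{\otimes n}$ in these products has only positive coefficients. Every neutral vector of $P^n$ therefore has support at least $r^n$, which proves the first claim.

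Now suppose they are dependent. It suffices to find one $n$ and one neutral vector $q$ of $P^n$ with $|q|<r^n$. Indeed, for small $\alpha>0$ we can write $p^{\otimes n}=\alpha q+(1-\alpha)q'$ with $q'$ neutral. Splitting $q'$ into vertices gives $\bar M(P^n)<r^n$, and Theorem 1 applies.

Take a vertex of the neutral polytope of $P$. If its support is smaller than $r$, we are done. Otherwise $P_X=b_1+\dots+b_r$, where the $b_i$ are positive multiples of $r$ independent columns. Some column $v$ differs from all of these columns. Write $v=\sum_i\gamma_ib_i$ with $|\gamma_1|\ge|\gamma_2|\ge\cdots$. Distinct probability vectors are not proportional, so $\gamma_2\ne0$.

For a word $w\in\{1,\dots,r\}^n$, put $b_w=b_{w_1}\otimes\dots\otimes b_{w_n}$, and let $n_2(w)$ count its letters equal to 2. Let $T$ be the sum of the $\binom nj$ tensor products having $b_2$ in $j$ positions and $v$ in the others. Expanding,
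$$T=\sum_w\kappa(w)b_w,\qquad\kappa(w)=\binom{n_2(w)}{j}\gamma_2^{-j}\prod_{i=1}^n\gamma_{w_i}.$$
If $\kappa^*=\max_w\kappa(w)$ is positive, then
$$P_X^{\otimes n}=\frac{T}{\kappa^*}+\sum_w\Big(1-\frac{\kappa(w)}{\kappa^*}\Big)b_w.\tag{12}$$
This is a nonnegative combination of at most $\binom nj+r^n-K$ columns of $A^{\otimes n}$, where $K$ is the number of maximizers of $\kappa$. It remains to arrange $\kappa^*>0$ and $K>\binom nj$.

If $|\gamma_1|=|\gamma_2|$, take $n=2$ and $j=0$. Both $(1,1)$ and $(2,2)$ attain $\kappa^*=\gamma_1^2$, so $K\ge2$.

Otherwise let $\theta=|\gamma_2/\gamma_1|\in(0,1)$, and choose $j$ with $\binom{j+2}{2}\theta^2>1$. Let $L$ be the largest integer $d$ with $\binom dj\theta^{d-j}>1$. It is finite and at least $j+2$. Take $n\ge2L$ with $n-j$ even, so that $\gamma_1^{n-j}>0$.

A word with $j+2$ twos and ones elsewhere has $\kappa/\gamma_1^{n-j}=\binom{j+2}{2}\theta^2>1$. A word with exactly $d$ letters different from 1 satisfies
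$$|\kappa(w)|/\gamma_1^{n-j}\le\binom dj\theta^{d-j}.$$
Thus $\kappa^*>0$, and every maximizer has $j<d\le L\le n/2$. Every rearrangement of a maximizer is a maximizer, so $K\ge\binom nd>\binom nj$. ∎

***Proof of Theorem 6:*** The upper bound in (10) follows from (2). Generate $P_{XY}$ by normalizing a matrix of independent unit exponentials $G_{xy}$. By the law of large numbers,
$$I(X;Y)\le\log(km)-H(X,Y)\longrightarrow\mathbb E[G_{11}\log G_{11}]=0.6099\ldots$$
in probability.

Let $\sigma_{xy}=1$ if $G_{xy}>\ln2$ and $\sigma_{xy}=-1$ otherwise. These signs are uniform, and $\mathbb E[\sigma_{xy}G_{xy}]=\ln2$. Define
$$S_y=\sum_xG_{xy},\qquad Z_{yy'}=\sum_x\sigma_{xy}G_{xy'},\qquad u=5\sqrt{k\ln m}.$$
By Chernoff bounds, $k/2\le S_y\le2k$ and $Z_{yy}\ge k/2$ for all $y$, except with probability $me^{-\Omega(k)}=o(1)$.

For $y'\ne y$, the summands of $Z_{yy'}$ are independent Laplace variables. Their moment generating function is $(1-\lambda^2)^{-1}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. For large $k$ we may take $\lambda=u/(4k)$, which gives $\mathbb P(|Z_{yy'}|>u)\le2m^{-25/8}$. So with probability tending to one, also $|Z_{yy'}|\le u$ for all $y\ne y'$.

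On these events, put $b=k/(2u)\le m$ and
$$\tilde\nu_y(y')=\sum_x(1+b\sigma_{xy})G_{xy'}=S_{y'}+bZ_{yy'} .$$
Then $\tilde\nu_y(y)\ge bk/2$, and $0\le\tilde\nu_y(y')\le5k/2$ for $y'\ne y$. Normalizing gives a nonnegative $\nu_y\in\mathcal A$ with
$$\nu_y(y)\ge\frac{b}{b+5m}\ge\frac b{6m}.$$
The uniform ensemble on these $m$ vectors has
$$I_\infty\ge\log\frac b6=\frac12\log\frac{k}{\ln m}-\log60 .$$
Theorem 2 completes the proof. ∎

***Proof of Theorem 7:*** Call $x$ *heavy* if $P_X(x)>\tau$ and *light* otherwise. If there are $h$ heavy letters, the light letters have total mass $(M-h)\tau$. Consider the polytope of distributions $q$ on $\mathcal Y$ with
$$(Aq)(x)=P_X(x)\ \text{ for heavy }x,\qquad(Aq)(x)\le\tau\ \text{ for light }x.$$
It contains $p$. The support size of a vertex equals the rank of the active constraints restricted to its support.

At most $M-h$ light constraints can be active. If fewer are active, then together with the heavy constraints and the normalization there are at most $M$ equations. If exactly $M-h$ are active, then $Aq$ has all its mass on $M$ letters. The other rows of $A$ then vanish on the support of $q$, so on that support the normalization is the sum of the $M$ active equations. In both cases $|q|\le M$.

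Every point of the polytope satisfies
$$H(Aq)\ge\sum_{x\text{ heavy}}P_X(x)\log\frac1{P_X(x)}+(M-h)\tau\log\frac1\tau=H(X)-\epsilon_M.$$
Decompose $p$ into vertices and apply Lemma 1. This proves the first claim.

If $X$ is a function of $Y$, every posterior of $X$ has at most $M$ atoms. Let $a_x$ be the probability that $x$ is one of them. Then $0<a_x\le1$ and $\sum_xa_x\le M$. Applying Jensen's inequality on each of these events gives
$$H(X|C)\le\sum_xP_X(x)\log\frac{a_x}{P_X(x)} .$$
Let $a_x^*=\min\{1,P_X(x)/\tau\}$. For light $x$ we have $P_X(x)/a_x^*=\tau$. For heavy $x$ we have $P_X(x)/a_x^*>\tau$ and $a_x\le a_x^*$. Hence
$$\sum_xP_X(x)\ln\frac{a_x}{a_x^*}\le\sum_x\frac{P_X(x)}{a_x^*}(a_x-a_x^*)\le\tau\sum_x(a_x-a_x^*)\le0 .$$
It follows that $I(X;C)\ge-\sum_xP_X(x)\log a_x^*=\epsilon_M$. ∎
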